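# Accelerated Federated Optimization with Compressed Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with compressed iterates converges at the rate of gradient descent to a neighbourhood of relative size $\kappa\omega$, where $\kappa$ is the condition number and $\omega$ the compression variance. We determine the smallest neighbourhood that any federated method can reach when stateless devices receive compressed models. Its size is $\Theta(\chi\omega)$, where $\chi\in[1,\kappa]$ measures the heterogeneity of the devices. Our main result is that this neighbourhood can be reached at essentially Nesterov's rate, in $\tilde O(\kappa^{1/2+\eta})$ rounds for every fixed $\eta>0$. For worst-case heterogeneity we attain the uncompressed rate $O(\sqrt\kappa\log(1/\varepsilon))$ itself. Known analyses of accelerated methods lose up to a factor $\sqrt\kappa$ in the neighbourhood.

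## 1 Introduction

In federated learning, a server and $n$ devices cooperate to find
$$x_*=\arg\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$
where only device $i$ knows $f_i$. Devices often cannot keep anything between rounds. The server must then compress the model itself, because there is no earlier model from which to take a difference.

Khaled and Richtárik [1] isolated model compression in gradient descent with compressed iterates (GDCI),
$$x_{k+1}=\mathcal C(x_k)-\gamma\nabla f(\mathcal C(x_k)),\qquad \mathbb E\,\mathcal C(x)=x,\quad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2 .$$
For $n=1$ and $\omega=O(1/\kappa)$, they proved that it reaches squared distance $O(\kappa\omega\|x_*\|^2)$ in $\tilde O(\kappa)$ steps. They remarked that the condition on $\omega$ looks pessimistic, yet doubted that strong server-to-device compression is possible. Their stated goal was a theory covering several devices and local training. Two questions follow. How much compression can any such method tolerate, and does that much compression cost speed?

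**Earlier work.** Chraibi et al. [2] extended GDCI to fixed point iterations and several devices, and Shulgin and Richtárik [3] sharpened the rates. The neighbourhood disappears if sender and receiver maintain a common reference point [2–5], but on the downlink this requires devices with state. Lower bounds such as [6] concern total communication rather than the precision of one message.

**Acceleration and compression.** A gradient at a perturbed point is an inexact oracle in the sense of Devolder, Glineur and Nesterov [7]. They showed that accelerated methods necessarily accumulate the errors of general inexact oracles. Rows 2–4 of the table show what known analyses give when applied to our setting. Here $R$ bounds $\|x_*\|$, and $\chi$ is defined in Assumption 1.

| Method | Rounds, up to logarithms | Neighbourhood$/R^2$ |
|---|---|---|
| GDCI [1] | $\kappa$ | $\kappa\omega$ |
| Nesterov's method, inexact oracle [7] | $\sqrt\kappa$ | $\kappa^{3/2}\omega$ |
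| Nesterov's method, independent Gaussian errors [8, 9] | $\sqrt\kappa$ | $(1+\sqrt\kappa/n)\,\kappa\omega$ |
| FedSplit [10] with the analysis of [2] | $\sqrt\kappa$ | $(\sqrt\kappa+\chi^2/\sqrt\kappa)\,\omega$ |
| **Theorem 1** | $\kappa^{1/2+\eta}$ | $\chi\omega$ |
| **Theorem 2** (lower bound) | subexponential in $d$ | $\Omega(\chi\omega)$ |
| **Theorem 3** ($\chi=\kappa$, $n\ge\log\kappa$) | $\sqrt\kappa$ | $\kappa\omega$ |

We avoid the barrier of [7] by designing the compression together with the local computation.

## 2 Assumptions and Contributions

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. For some $R>0$ and $\chi\in[1,\kappa]$,
$$\|x_*\|\le R,\qquad \|\nabla f_i(x_*)\|\le\chi\mu R\quad\text{for all } i .$$
These parameters are known to all parties.

If $x_*$ and all local minimizers have norm at most $R/2$, the assumption holds with $\chi=\kappa$, however different the $f_i$ are.

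**Assumption 2.** In each of $T$ rounds, the server sends every device one of at most $2^{bd}$ messages, and the device replies with a bit string of prescribed length. The reply may depend arbitrarily on $f_i$, the current message, the round number, public randomness and fresh private randomness. It depends on nothing else. The server has unlimited memory and outputs a point $\hat x$.

Thus $b$ is the number of downlink bits per parameter. We write $\omega:=4^{-b}$, which for $b$ above a constant is the order of the best variance that $b$ bits allow [11]. Throughout, $c$ and $C$ denote positive absolute constants.

Our main contribution is a nearly accelerated method whose precision depends on $\chi$ and not on $\kappa$.

**Theorem 1.** Let $\varepsilon\in(0,\frac12]$, $\eta\in(0,1]$ and $d\ge C\log(2\kappa)$. Under Assumptions 1 and 2 there is a protocol with $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$ and
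$$b\le\tfrac12\log_2\frac\chi\varepsilon+\frac C\eta,\qquad T\le C\kappa^{1/2+\eta}\log^2\frac\kappa\varepsilon .$$
Its replies have $O(\log(\kappa/\varepsilon))$ bits per parameter.

No protocol, however slow, can save more than a constant number of these bits for fixed $\eta$, unless it uploads exponentially much.

**Theorem 2.** Let $n,d\ge2$, $\kappa\ge3$ and $\varepsilon\le c$. Suppose that a protocol satisfying Assumption 2 uploads $W$ bits in total, and that $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$ on every problem satisfying Assumption 1. Then
$$b\ge\frac{d-1}{2d}\log_2\frac\chi\varepsilon-\frac{\log_2W}d-C .$$

Solving both bounds for $\varepsilon$ gives the following.

**Corollary 1.** Let $n\ge2$, $\kappa\ge3$, $\omega\le c/\chi$ and $d\ge C\log(n\kappa/\omega)$. Among protocols with $W\le2^d$, the best worst-case value of $\mathbb E\|\hat x-x_*\|^2$ is $\Theta(\chi\omega R^2)$. For each fixed $\eta>0$, this order is attained in $\tilde O(\kappa^{1/2+\eta})$ rounds.

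So the condition $\omega=O(1/\kappa)$ of [1] is unavoidable for very heterogeneous devices. For $\chi=O(1)$, a constant number of bits per parameter gives any fixed accuracy at a nearly accelerated rate, for every $\kappa$.

For $\chi=\kappa$, a second method removes both $\eta$ and the extra logarithm.

**Theorem 3.** Let $\chi=\kappa$, $\varepsilon\in(0,\frac12]$ and $d\ge C\log(n\kappa/\varepsilon)$. Under Assumptions 1 and 2 there is a protocol with $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$ and
$$b\le\tfrac12\log_2\frac\kappa\varepsilon+\log_2\Big(1+\frac{\log\kappa}n\Big)+C,\qquad T\le C\sqrt\kappa\log\frac1\varepsilon .$$
Its replies have $O(\log(nd\kappa/\varepsilon))$ bits per parameter.

This is the round count of Nesterov's method without compression. For a broad class of span-based methods, that order is optimal even with unlimited local computation [12].

The proofs are in the supplementary material. They rest on the following ideas.

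- For Theorem 1, the server sends one point several times, giving extra bits to different blocks of coordinates. A signed sum of the replies cancels the compression error of a smoothed local update to high order. The sum is Smolyak's [13], as used in multi-index Monte Carlo [14].
- Theorem 2 reduces to the one-way index problem [15].
- For Theorem 3, compression is part of a momentum step that exactly preserves a Gibbs measure, so its errors cannot accumulate. The step borrows from the proximal sampler [16] and from over-relaxation by Hamiltonian half-turns [17, 18]. Optimizing by averaging a frictionless trajectory is due to [19].

## 3 Limitations

We count communication only. Both methods use substantial local computation, so the upper bounds do not apply to devices limited to one gradient per message. The server keeps full-precision state, and it sends different messages to different devices using a specific compressor. We prove no round lower bound for arbitrary protocols. We also leave open whether $\eta$ can be removed for every $\chi$.

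# Supplementary Material

## 4 Basic Inequalities

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{prox}_F(y)=\arg\min_w F(w)+\frac12\|w-y\|^2$.

If $\psi$ is nonnegative and $L$-smooth, then
$$\|\nabla\psi\|^2\le2L\psi,\quad\text{so }\sqrt\psi\text{ is }\sqrt{L/2}\text{-Lipschitz}.\tag{1}$$
If $\psi$ is convex and $L$-smooth, then for all $x,x',u$,
$$\psi(x)-\psi(u)\le\langle\nabla\psi(x'),x-u\rangle+\tfrac L2\|x-x'\|^2.\tag{2}$$

We use two published results.

**Inexact acceleration** [20, Proposition 4]. Let $\psi$ be $1$-smooth and $\alpha$-strongly convex, with minimizer $u_*$ over a closed convex set. Run Nesterov's projected method with unit step, momentum $\frac{1-\sqrt\alpha}{1+\sqrt\alpha}$ and gradient errors $e_j$. The gaps $\delta_k=\psi(u_k)-\psi(u_*)$ satisfy
$$\sqrt{\delta_k}\le(1-\sqrt\alpha)^{k/2}\sqrt{2\delta_0}+\sqrt{2/\alpha}\sum_{j\le k}(1-\sqrt\alpha)^{(k-j)/2}\|e_j\|.$$
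If $\|e_j\|_{L^2}\le\tau$ for all $j$, strong convexity and Minkowski's inequality give
$$\|u_k-u_*\|_{L^2}\le2\sqrt{\delta_0/\alpha}\;e^{-k\sqrt\alpha/2}+4\tau\alpha^{-3/2}.\tag{3}$$

**Gaussian quantization** [21; 9, Section 3 and Proposition 2]. For every $\sigma>0$, the shifted layered quantizer uses public randomness to encode any $x\in\mathbb R$ as an integer $M$ with $|M|\le|x|/\sigma+2$. The decoded value has law exactly $\mathcal N(x,\sigma^2)$.

## 5 Seven Lemmas

The first lemma describes our compressor.

**Lemma 1.** Fix $\sigma,D>0$ and integers $a_1,\dots,a_d\ge0$. Any $x\in\mathbb R^d$ with $\|x\|\le D$ can be sent with independent coordinate errors $\mathcal N(0,4^{-a_k}\sigma^2)$ using
$$b\le\log_2\Big(4+\frac D{\sigma\sqrt d}\Big)+\frac1d\sum_ka_k+3 .$$

*Proof.* Quantize $x_k$ with parameter $2^{-a_k}\sigma$ to get $M_k$, and send $M_k\bmod2^{a_k}$ in $a_k$ bits. The vector of quotients $\lfloor M_k/2^{a_k}\rfloor$ has $\ell_1$ norm at most $t=\sqrt dD/\sigma+3d$. There are at most $2^d\binom{\lfloor t\rfloor+d}d\le(2e(1+t/d))^d$ such integer vectors. ∎

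The second lemma is the key to Theorem 1. It obtains arbitrarily accurate information from messages of a fixed length.

**Lemma 2.** Let a device know a $1$-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$, and let the server know $z$ with $\|z\|\le D$. Fix $\rho>0$ and integers $h\ge4$ and $1\le m\le d$. In at most $4^m$ rounds with
$$b\le\log_2\Big(4+\frac D{\rho\sqrt d}\Big)+3h+3,$$
the server obtains $\hat G$ such that
$$\|\hat G-\mathbb E\,G(z+\rho\xi)\|_{L^2}\le2^{-(h-3)m}\rho\sqrt d,\qquad\xi\sim\mathcal N(0,I).$$
Each reply is a vector in $\mathbb R^d$, and $\hat G$ is a linear combination of the replies whose coefficients have absolute sum at most $8^m$.

*Proof.* Split the coordinates into $m$ blocks of size at most $2d/m$, and put $t_j=2^{-h(j+1)}$. For each block $l$ and level $j\ge0$, quantize the block $z_l$ once, independently, to
$$y_l^j=z_l+\rho t_j\xi_l^j,\qquad\xi_l^j\sim\mathcal N(0,I).$$
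Use one round for each $\mathbf j\in\mathbb Z_{\ge0}^m$ with $|\mathbf j|:=\sum_lj_l\le m$. There are $\binom{2m}m\le4^m$ such indices. In round $\mathbf j$ the server sends $(y_1^{j_1},\dots,y_m^{j_m})$. Lemma 1 applies with $\sigma=2^{-h}\rho$ and $\sum_ka_k\le2hd$, which gives the bound on $b$.

The device tops up the variance of every block to $\rho^2$ and returns
$$Y_{\mathbf j}=\mathbb E_\xi\,G\Big(\big(y_l^{j_l}+\rho(1-t_{j_l}^2)^{1/2}\xi_l\big)_{l\le m}\Big).$$
The server forms
$$\hat G=\sum_{|\mathbf j|\le m}\ \sum_{\mathbf e\in\{0,1\}^m,\ \mathbf e\le\mathbf j}(-1)^{|\mathbf e|}\,Y_{\mathbf j-\mathbf e}.$$

To bound the error, let $\varphi$ be a square-integrable function of a standard Gaussian on block $l$, and define
$$A_l^j\varphi=\mathbb E_{\xi_l}\varphi\big(t_j\xi_l^j+(1-t_j^2)^{1/2}\xi_l\big),\qquad A_l^\infty\varphi=\mathbb E\varphi .$$
These operators map into the $L^2$ space of $(\xi_l^j)_{j\ge0}$. By Mehler's formula, $A_l^j$ sends a Hermite polynomial of degree $k$ to $t_j^k$ times the same polynomial of $\xi^j_l$. Hence $\|A_l^j\|\le1$ and $\|A_l^j-A_l^\infty\|\le t_j$.

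Put $\Delta_l^0=A_l^0$ and $\Delta_l^j=A_l^j-A_l^{j-1}$. Then $\sum_j\Delta_l^j=A_l^\infty$ and $\|\Delta_l^j\|\le2^{(1-h)j}$ for all $j\ge0$.

Let $\psi(\xi)=G(z+\rho\xi)-G(z)$, so that $\|\psi\|_{L^2}\le\rho\sqrt d$. Applying the operators to each component of $\psi$, we have $Y_{\mathbf j}=G(z)+(\bigotimes_lA_l^{j_l})\psi$. Therefore
$$\hat G=G(z)+\sum_{|\mathbf j|\le m}\Big(\bigotimes_l\Delta_l^{j_l}\Big)\psi .$$
The same expression summed over all $\mathbf j$ equals $\mathbb E\,G(z+\rho\xi)$. The blocks are independent, and norms of Hilbert space operators multiply under tensor products. So the error is at most $\rho\sqrt d$ times
$$\sum_{|\mathbf j|>m}2^{(1-h)|\mathbf j|}\le2^{(2-h)m}\sum_{\mathbf j}2^{-|\mathbf j|}=2^{(3-h)m}.\qquad∎$$

Smoothing $f_i$ directly would cause a bias governed by $\kappa$. We smooth a Moreau envelope instead, at a scale set by the heterogeneity.

For Lemmas 3 and 4, divide all $f_i$ by $\chi\mu$. They become $\frac1\chi$-strongly convex and $\frac\kappa\chi$-smooth, and $g_i^*:=\nabla f_i(x_*)$ has norm at most $R$. For $\rho\le R/\sqrt d$, define
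$$M_i(z)=\min_xf_i(x)+\tfrac12\|x-z\|^2,\qquad\bar M_i(z)=\mathbb E\,M_i(z+\rho\xi).$$
Since $M_i^*=f_i^*+\frac12\|\cdot\|^2$, both functions are $\alpha$-strongly convex and $(1-\beta)$-smooth, where
$$\alpha=\frac1{1+\chi},\qquad\beta=\frac1{1+\kappa/\chi},\qquad\alpha\beta\ge\frac1{4\kappa}.$$
Write $\operatorname{avg}$ for the average over $i$. Let $(\bar x,\bar g)$ be the saddle point of the augmented Lagrangian
$$\mathcal L(x,g)=\operatorname{avg}\big[\bar M_i(x+g_i)-\tfrac12\|g_i\|^2\big]$$
over $\mathcal X=\{\|x\|\le R\}$ and $\mathcal Y=\{g:\sum_ig_i=0,\ \|g_i\|\le R\}$.

**Lemma 3.** $\|\bar x-x_*\|^2\le\chi\rho^2d/2$.

*Proof.* Put $u=\bar x-x_*$, $v_i=\bar g_i-g_i^*$ and $e_i=\nabla\bar M_i(\bar x+\bar g_i)-\bar g_i$. The pair $(x_*,g^*)$ is feasible, so the optimality conditions give $\operatorname{avg}\langle e_i,u\rangle\le0\le\operatorname{avg}\langle e_i,v_i\rangle$. Since $\sum_iv_i=0$,
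$$\operatorname{avg}\langle u-e_i,v_i+e_i\rangle\le-\operatorname{avg}\|e_i\|^2.\tag{4}$$
Let $G_i=\nabla M_i(\bar x+\bar g_i+\rho\xi)$ and $X_i=\bar x+\bar g_i+\rho\xi-G_i$. Then
$$G_i=\nabla f_i(X_i),\qquad\mathbb EX_i-x_*=u-e_i,\qquad\mathbb EG_i-g_i^*=v_i+e_i .$$
The centred versions of $X_i$ and $G_i$ sum to $\rho\xi$, so their inner product is at most $\|\rho\xi\|^2/4$. By Jensen's inequality and strong convexity,
$$\chi^{-1}\|u-e_i\|^2\le\mathbb E\langle X_i-x_*,G_i-g_i^*\rangle\le\langle u-e_i,v_i+e_i\rangle+\rho^2d/4 .$$
Average over $i$ and use (4). The claim follows from $\|u\|^2\le(1+\chi)(\chi^{-1}\|u-e_i\|^2+\|e_i\|^2)$. ∎

The saddle problem can be solved at the accelerated rate with bounded queries.

**Lemma 4.** Suppose that, for any points $z_i$ of norm at most $6R$, one call gives the server every $\nabla\bar M_i(z_i)$ with $L^2$ error at most $\tau\le R/2$, conditionally on the past. Then $O(\sqrt\kappa\log^2(R/\tau))$ calls give $\hat x$ with $\|\hat x-\bar x\|_{L^2}=O(\kappa^{5/2}\tau)$.

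*Proof.* Use the inner product $\operatorname{avg}\langle g_i,g_i'\rangle$ for $g$. Let $x(g)$ minimize $\mathcal L(\cdot,g)$ over $\mathcal X$. By strong convexity, $x(\cdot)$ is $\alpha^{-1}$-Lipschitz.

The function $g\mapsto\min_{x\in\mathcal X}\operatorname{avg}\bar M_i(x+g_i)$ is convex. Fixing $x=x(g)$ in the quadratic upper bound shows that it is $(1-\beta)$-smooth. So $\Phi(g)=-\mathcal L(x(g),g)$ is $1$-smooth and $\beta$-strongly convex, with
$$\nabla\Phi(g)_i=g_i-\nabla\bar M_i(x(g)+g_i).$$
Its minimizer over $\mathcal Y$ is $\bar g$, and $x(\bar g)=\bar x$.

Run the method of (3) on $\Phi$ from $0$. To evaluate $\nabla\Phi(g)$, run the same method on $\mathcal L(\cdot,g)$ from $0$, then make one more call. Extrapolated points satisfy $\|x\|,\|g_i\|\le3R$, so all queries have norm at most $6R$. At such points $\|\nabla\bar M_i\|\le10R$, because $\nabla M_i(x_*+g_i^*)=g_i^*$. All initial gaps are therefore at most $10R^2$.

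By (3), $O(\alpha^{-1/2}\log(R/\tau))$ inner steps give $x(g)$, and hence $\nabla\Phi(g)$, with error $O(\tau\alpha^{-3/2})$. By (3) again, $O(\beta^{-1/2}\log(R/\tau))$ outer steps give $\bar g$ with error $O(\tau(\alpha\beta)^{-3/2})$. A last inner run gives $\bar x$ with error $O(\tau\alpha^{-1}(\alpha\beta)^{-3/2})=O(\kappa^{5/2}\tau)$. ∎

The last three lemmas analyze one epoch of the protocol of Theorem 3, in rescaled units.

**Notation.** Let $\gamma>0$ be a sufficiently small absolute constant. In Lemmas 5–7, the constants in $O(\cdot)$ do not depend on $\gamma$. Put
$$N=nd,\qquad\mathcal E=\gamma^{-3}(N+d\log\kappa).$$
Vectors in $\mathbb R^N$ have one block per device. Let $\mathcal S$ be the subspace of vectors with equal blocks, $P$ the orthogonal projection onto it, and $Q=I-P$. The norm $\|v\|_\circ=\sqrt n\max_i\|v_i\|$ satisfies $\|Pv\|_\circ=\|Pv\|\le\|v\|\le\|v\|_\circ$.

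Device $i$ holds a $\gamma^2$-smooth, $\mu_0$-strongly convex function $\phi_i$, where $\mu_0\ge\gamma^2/(2\kappa)$. The sum $\phi(x)=\sum_i\phi_i(x_i)$ has minimum $0$ over $\mathcal S$, attained at $x_\phi$. The server holds $x\in\mathcal S$ with $\phi(x)\le\mathcal E$.

Define $F_i=(\phi_i^*-\frac32\|\cdot\|^2)^*$ and $F(w)=\sum_iF_i(w_i)$. Each $F_i$ is convex and $2\gamma^2$-smooth, and
$$\phi(x)=\min_wF(w)+\tfrac16\|w-x\|^2,\qquad\nabla F(w)=\nabla\phi(w+3\nabla F(w)).\tag{5}$$
The minimum is attained at $w=x-3\nabla\phi(x)$. For $w\in\mathbb R^N$ and $p\in\mathcal S$, set
$$U(w)=F(w)+\tfrac16\|Qw\|^2,\qquad H(w,p)=U(w)+\tfrac12\|p\|^2 .$$
By (5), $U$ has minimum $0$ at $w_*=x_\phi-3\nabla\phi(x_\phi)$, and $Pw_*=x_\phi$. Moreover,
$$U(w)\ge\phi(Pw)\ge\tfrac{\mu_0}2\|P(w-w_*)\|^2,\qquad U(w)\ge\tfrac16\|Q(w-w_*)\|^2.\tag{6}$$
Applying (1) to $U$ on $w+\mathcal S$ gives
$$\|P\nabla U(w)\|\le2\gamma\sqrt{U(w)}.\tag{7}$$

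**The epoch.** The server sends all devices the same quantization of the common block of $x$, with $\sigma=1$. This defines $\tilde x\in\mathcal S$, and the devices return $\hat w=\tilde x-3\nabla\phi(\tilde x)$. The server draws $w_0$ uniformly from $\hat w+[0,1]^N$ and, independently, $p_0$ uniformly from a unit cube of $\mathcal S$ containing $0$.

It then performs $K=\lceil1/(\gamma\sqrt{\mu_0})\rceil$ steps $(w,p)\mapsto(w^+,p^+)$.

1. Each device receives its blocks of
$$y=w-\tfrac13Qw-\xi_1,\qquad s=\tfrac13Qw-\tfrac1{\sqrt2}p+\xi_2 .$$
Here $(\xi_1,\xi_2)$ is a fresh centred Gaussian pair. Its components along an orthonormal basis adapted to $\mathcal S^\perp\oplus\mathcal S$ are independent. Their covariance is $\frac13\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ in $\mathcal S^\perp$ and $\operatorname{diag}(1,\frac12)$ in $\mathcal S$.

2. Each working on its own block, the devices draw $\tilde w$ with density proportional to $e^{-F(\tilde w)-\|\tilde w-y\|^2/2}$. They draw $v\sim\mathcal N(0,I)$ and solve
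$$\ddot u=-(s+u)-\nabla F(\tilde w+u),\qquad u(0)=0,\quad\dot u(0)=v .$$
They return $\tilde w$ and $g=\frac12\int_0^\pi\sin t\;\nabla F(\tilde w+u(t))\,dt$.

3. The server sets $w^+=\tilde w-2(s+g)$ and $p^+=p-\sqrt2Pg$.

The output is $x^+=\frac1K\sum_{k<K}Pw_k$. Section 8 implements these messages with finitely many bits, the compression error being part of $(\xi_1,\xi_2)$.

**Lemma 5.** A step preserves the measure $e^{-H(w,p)}\,dw\,dp$.

*Proof.* Let $(w,p)$ have density proportional to $e^{-H}$, and put $q=\sqrt2p+Ps$. Then $(w,y,s,q)$ has density proportional to
$$\exp\Big(-F(w)-\tfrac12\|w-y\|^2-\tfrac12\|s\|^2-\tfrac12\|Q(y-s)\|^2-\tfrac12\|q\|^2\Big).\tag{8}$$
Indeed, on $\mathcal S^\perp$ the quadratic form in $(w-y,s)$ has Hessian $\begin{pmatrix}2&1\\1&2\end{pmatrix}$, minimizer $(\frac13Qw,\frac13Qw)$ and minimum $\frac16\|Qw\|^2$. This agrees with item 1 and the definition of $U$. On $\mathcal S$, the pair $(Ps,q)$ is an orthogonal image of the standard Gaussian pair $(p,\sqrt2P\xi_2)$, and $P(w-y)$ is an independent standard Gaussian.

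Replacing $w$ by $\tilde w$ resamples it from its conditional law, so it preserves (8).

Next, translate $\tilde w$, $y$ and $s$ by $u(\pi)$. The differences $\tilde w-y$ and $y-s$ do not change. Given them, $(s,v)$ follows the Hamiltonian flow of $F(\tilde w)+\frac12\|s\|^2+\frac12\|v\|^2$. This flow conserves energy and volume, so it also preserves (8).

By variation of constants, the translated $s$ is $s^+=-s-2g$. So the translated $\tilde w$ is $w^+$, and $p^+=(q+Ps^+)/\sqrt2$. Under (8), $w^+$ has density proportional to $e^{-U}$, and $p^+$ is an independent standard Gaussian on $\mathcal S$. ∎

Invariance gives an energy bound that does not deteriorate with time, even though the chain starts far from equilibrium.

**Lemma 6.** Except with probability $O(nKe^{-d})$, the following hold throughout the epoch:

- the vectors $\tilde x-x$, $\xi_1$, $\xi_2$, $v$ and $\tilde w-\operatorname{prox}_F(y)$ have $\|\cdot\|_\circ$ norm at most $\gamma\sqrt{\mathcal E}$;
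- $H(w_k,p_k)\le(1+O(\gamma))\mathcal E\le2\mathcal E$ for all $k\le K$.

*Proof.* Blocks of the first four vectors are centred Gaussians with covariance at most $I$. Given $y$, a block of the fifth has density proportional to $e^{-V}$ with $\frac12\|\cdot\|^2\le V\le\|\cdot\|^2$. That density is at most $2^{d/2}$ times the standard Gaussian one. So each block has norm at most $C\sqrt d$ except with probability $e^{-d}$. As $C\sqrt N\le\gamma\sqrt{\mathcal E}$, a union bound proves the first claim.

Condition on $\tilde x$ with $\|\tilde x-x\|_\circ\le\gamma\sqrt{\mathcal E}$. By (5), $U(\hat w)\le\phi(\tilde x)$. Apply (1) to $\phi$ on $\mathcal S$ and to the $1$-smooth function $H$. This shows that $H\le\mathcal E_1=(1+O(\gamma))\mathcal E$ on the support of $(w_0,p_0)$.

That support has volume $1$, so the density of $(w_0,p_0)$ is at most $e^{\mathcal E_1-H}$ everywhere. By Lemma 5, the same bound holds for the density of every $(w_k,p_k)$.

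Averaging the two bounds in (6) and integrating gives
$$\log\int e^{-\gamma H}\le N\log(C/\gamma)+\tfrac d2\log(1/\mu_0)\le\gamma\mathcal E .$$
With $\mathcal E_2=(\mathcal E_1+2\gamma\mathcal E)/(1-\gamma)$, we conclude that for each $k$,
$$\Pr[H(w_k,p_k)>\mathcal E_2]\le e^{\mathcal E_1-(1-\gamma)\mathcal E_2}\int e^{-\gamma H}\le e^{-\gamma\mathcal E}\le e^{-d}.\qquad∎$$

The last lemma turns this bound into progress, and controls the size of the messages.

**Lemma 7.** On the event of Lemma 6, $\phi(x^+)\le\frac34\mathcal E$. Moreover, at every step,
$$\|y-Pw+2\nabla\phi(Pw)\|_\circ=O(\sqrt{\mathcal E}),\qquad\|s+y-\operatorname{prox}_F(y)\|_\circ=O(\sqrt{\mathcal E}).\tag{9}$$

*Proof.* Vector estimates are in $\|\cdot\|_\circ$. Let $\ell=\nabla U(w)=\nabla F(w)+\frac13Qw$. We first show by induction that $\ell=O(\gamma\sqrt{\mathcal E})$. Initially $\nabla U(\hat w)=P\nabla\phi(\tilde x)$ lies in $\mathcal S$, so the claim follows from (7) and $\|w_0-\hat w\|_\circ\le\sqrt N$.

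Suppose that $\|\ell\|_\circ\le\sqrt{\mathcal E}$. We have $\|p\|_\circ\le2\sqrt{\mathcal E}$ and
$$y=w+\nabla F(w)-\ell-\xi_1,\qquad s+\nabla F(w)=\ell-p/\sqrt2+\xi_2 .\tag{10}$$
The map $I-\operatorname{prox}_F$ is $2\gamma^2$-Lipschitz on each block and sends $w+\nabla F(w)$ to $\nabla F(w)$. Hence
$$y-\operatorname{prox}_F(y)=\nabla F(w)+O(\gamma^2\sqrt{\mathcal E}),\qquad\tilde w=w-\ell+O(\gamma\sqrt{\mathcal E}).\tag{11}$$
Variation of constants gives $\max_{t\le\pi}\|u(t)\|_\circ\le O(\sqrt{\mathcal E})+4\gamma^2\max_{t\le\pi}\|u(t)\|_\circ$. Thus $u(t)=O(\sqrt{\mathcal E})$ and $g=\nabla F(w)+O(\gamma^2\sqrt{\mathcal E})$. Using (7) and $P\nabla F(w)=P\ell$, we get
$$w^+=w-3\ell+\sqrt2p+O(\gamma\sqrt{\mathcal E}),\qquad p^+=p+O(\gamma\sqrt{\mathcal E}).\tag{12}$$
Consequently $\nabla U(w^+)=\ell-Q\ell+O(\gamma\sqrt{\mathcal E})$, which is $O(\gamma\sqrt{\mathcal E})$ by (7). For small $\gamma$ this closes the induction, with constants independent of the step.

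Note that $w+3\nabla F(w)=Pw+3\ell$. Together with (5), (10) and (11), this proves (9).

The same identity and (5) show that each $\nabla F(\tilde w+u(t))$ is the gradient of $\phi$ at a point within $O(\sqrt{\mathcal E})$ of $Pw$. Write $x_k=Pw_k$. Averaging (2) with the probability weight $\frac12\sin t$ yields
$$\phi(x_k)\le\langle g_k,x_k-x_\phi\rangle+O(\gamma^2\mathcal E).$$
Put $V_k=\langle x_k-x_\phi,p_k\rangle$. By (12), and since $\|p_k\|^2\le2H(w_k,p_k)-2\phi(x_k)$ by (6),
$$\begin{aligned}V_{k+1}-V_k&=\langle x_{k+1}-x_k,p_{k+1}\rangle-\sqrt2\langle x_k-x_\phi,g_k\rangle\\&\le\sqrt2\big(\|p_k\|^2-\phi(x_k)\big)+O(\gamma\mathcal E)\\&\le\sqrt2\big(2\mathcal E-3\phi(x_k)\big)+O(\gamma\mathcal E).\end{aligned}$$
Also $|V_k|\le4\mathcal E/\sqrt{\mu_0}\le4\gamma K\mathcal E$ by (6). Summing over $k<K$ and using convexity gives $\phi(x^+)\le(\frac23+O(\gamma))\mathcal E\le\frac34\mathcal E$. ∎

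## 6 Proof of Theorem 1

Choose $\rho^2d=\varepsilon R^2/(2\chi)$ and $\tau=c\kappa^{-5/2}\rho\sqrt d$. For small $c$, Lemmas 3 and 4 give
$$\|\hat x-x_*\|_{L^2}\le\tfrac12\sqrt\varepsilon R+O(\kappa^{5/2}\tau)\le\sqrt\varepsilon R$$
after $O(\sqrt\kappa\log^2(\kappa/\varepsilon))$ calls.

Implement each call by Lemma 2, on all devices in parallel and with fresh public randomness. Take $G=\nabla M_i$, $D=6R$ and
$$h=3+\lceil5/\eta\rceil,\qquad m=\Big\lceil\frac{\log_2(2\kappa^{5/2}/c)}{h-3}\Big\rceil\le d .$$
The error is at most $\tau/2$. A call takes at most $4^m=O(\kappa^\eta)$ rounds, and $b\le\frac12\log_2(\chi/\varepsilon)+3h+O(1)$. The schedule is fixed in advance, so the round number tells a device how to decode.

It remains to make the replies finite. An $L^2$ error of $\tau'=8^{-m}\tau/2$ in each reply is affordable, and $R/\tau'=(\kappa/\varepsilon)^{O(1)}$. A reply $Y$ has $\mathbb E\|Y\|^4=O(R^4)$. Projecting it onto a ball of radius $A$ moves it by at most $\|Y\|^2/A$. So the device can project with $A=CR^2/\tau'$ and round to a grid of spacing $\tau'/\sqrt d$. By the count in Lemma 1, this takes $O(\log(\kappa/\varepsilon))$ bits per parameter. ∎

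## 7 Proof of Theorem 2

One group of devices hides a bit at each of many locations. Another group determines which location matters.

**The instance.** Let $\lambda=\mu\max\{2,\chi/2\}$, and use the coordinates $u=(\sqrt{2\mu}\,x_1,\sqrt\lambda\,x_2,\dots,\sqrt\lambda\,x_d)$. Let $\varphi(u)=c_0u_1(1-\|u\|^2)_+^3$, where the absolute constant $c_0\in(0,1)$ is so small that $\|\nabla^2\varphi\|\le\frac12$. Put $r=14\sqrt{\varepsilon\mu}\,R/c_0$. For small $\varepsilon$ we have $r\le\sqrt{2\mu}\,R/10$.

Take a maximal $2r$-separated set $u^1,\dots,u^J$ in $\{u:u_1=0,\ \|u\|\le\sqrt\lambda R/10\}$. Comparing volumes gives $J\ge(c\sqrt{\chi/\varepsilon})^{d-1}$. The bumps $\varphi_j(u)=r^2\varphi((u-u^j)/r)$ are nonzero on disjoint sets.

Draw uniform signs $\sigma_1,\dots,\sigma_J$ and a uniform index $I$, all independent. Let $\theta=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. Two groups of $\lfloor n/2\rfloor$ devices hold, respectively,
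$$f_A=\tfrac12\|u\|^2+\sum_j\sigma_j\varphi_j(u),\qquad f_B=\tfrac12\|u\|^2-\theta^{-1}\langle u^I,u\rangle .$$
A remaining device, if any, holds $\frac12\|u\|^2$. In the $x$ coordinates, all Hessians have eigenvalues in $[\mu,\frac32\lambda]\subseteq[\mu,L]$.

**Its minimizer.** Up to a constant, $f=\frac12\|u-u^I\|^2+\theta\sum_j\sigma_j\varphi_j$. This function is $\frac34$-strongly convex in $u$, and its gradient at $u^I$ is $\theta\sigma_Ic_0re_1$. So its minimizer satisfies $\|u_*-u^I\|\le\frac23c_0r<r$.

It follows that $\|x_*\|\le R/5$. Each local gradient at $u_*$ has norm at most $\sqrt\lambda R/2$ in the $u$ coordinates, hence at most $\lambda R/2\le\chi\mu R$ in the $x$ coordinates. Thus Assumption 1 holds.

Furthermore, $u_*-u^I=-\theta\sigma_I\nabla\varphi_I(u_*)$ and $\|\nabla\varphi_I(u_*)-c_0re_1\|\le c_0r/3$. Therefore
$$-\sigma_I\,(x_*)_1\ge\frac{2c_0r}{9\sqrt{2\mu}}\ge2\sqrt\varepsilon R .$$
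By Markov's inequality, the sign of $-\hat x_1$ equals $\sigma_I$ with probability at least $\frac34$.

**Counting.** Fix all randomness of the protocol so that this remains true over $(\sigma,I)$. Let $\mathcal T$ list the reply of every device in group $A$, in every round, to every possible message. Since devices are stateless, this table is well defined. It depends only on $\sigma$ and has at most $2^{bd}W$ bits.

The whole execution is determined by $(\mathcal T,I)$. So $\mathcal T$ yields a guess for every $\sigma_j$, with average error probability at most $\frac14$. Independence of the signs, Fano's inequality and concavity of the binary entropy $H_2$ give
$$2^{bd}W\ge\big(1-H_2(\tfrac14)\big)J\ge J/6 .$$
Taking logarithms completes the proof. ∎

## 8 Proof of Theorem 3

Fix $\gamma$ so that Lemmas 5–7 hold. Put $\Lambda=\mathcal E/N=O(1+(\log\kappa)/n)$.

**Restarts.** For $\delta\le LR^2/2$, let $\nu=\delta/(4R^2)$ and $f_i^\nu=f_i+\frac\nu2\|\cdot\|^2$, with average $f^\nu$. We maintain a point $x$ with
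$$f^\nu(x)-f(x_*)\le\delta .$$
This holds initially with $x=0$ and $\delta=LR^2/2$. Run an epoch from $x/a$ on the functions
$$\phi_i(u)=\frac{\mathcal E}{n\delta}\big(f_i^\nu(au)-\min f^\nu\big),\qquad a^2=\frac{\gamma^2\delta}{2L\Lambda d}.$$
The additive constant plays no role in the protocol. The hypotheses of the epoch hold with $\mu_0=\gamma^2(\mu+\nu)/(2L)$, because $\min f^\nu\ge f(x_*)$. By Lemma 7, the rescaled output satisfies
$$f^\nu(x^+)-f(x_*)\le\tfrac34\delta+\tfrac\nu2R^2=\tfrac78\delta .$$
So we may replace $\delta$ by $\frac78\delta$, which also decreases $\nu$.

Stop once $\delta\le\varepsilon\mu R^2/4$. Then $\|x-x_*\|^2\le\varepsilon R^2/2$, and we output the projection of $x$ onto the ball of radius $R$.

An epoch has $O(\sqrt{L/(\mu+\nu)})$ steps. The epochs with $\nu\ge\mu$ contribute a geometric sum of order $\sqrt\kappa$, and there are $O(\log(1/\varepsilon))$ others. The total is $O(\sqrt\kappa\log(1/\varepsilon))$ steps.

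**Downlink.** The covariance of $(\xi_1,\xi_2)$ is at least $\frac13I$. So this pair can be realized as a Gaussian drawn privately by the server, plus independent quantization errors with $\sigma=\frac12$. Each step uses two rounds.

- In the first, the server sends $y_i$. The device returns $c_i$, the coordinatewise rounding of $y_i-\operatorname{prox}_{F_i}(y_i)$ to integers.
- In the second, the server repeats the codeword for $y_i$ and also sends $s_i+c_i$. The device recomputes $c_i$ and subtracts it.

The law of a quantization error does not depend on the input, so $(y,s)$ has exactly the required distribution.

On the event of Lemma 6 we have $\phi(Pw)\le2\mathcal E$. The corresponding point $x'$ in the original units satisfies $\frac\nu2\|x'\|^2\le f^\nu(x')-f(x_*)\le3\delta$. Hence $\|x'\|=O(R)$, and $\|\nabla f_i^\nu(x')\|=O(LR)$ by Assumption 1. Now (9) gives, for every device,
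$$\|y_i\|=O\big(R/a+\sqrt{\Lambda d}\big)=O\big(\sqrt{\Lambda d\kappa/\varepsilon}\big),\qquad\|s_i+c_i\|=O\big(\sqrt{\Lambda d}\big).$$
The first message of an epoch obeys the bound on $y_i$. The quantizer inputs differ from these vectors by $O(\sqrt d)$, except with probability $e^{-d}$ each. If an input is out of range, the server outputs $0$. By Lemma 1, the two parts of a message together need
$$b\le\tfrac12\log_2(\kappa/\varepsilon)+\log_2\Lambda+O(1).$$

**Uplink.** On the same event, (10) and (11) show that all replies have norm $(nd\kappa/\varepsilon)^{O(1)}$. Clip them to this range, and round the real ones to total Euclidean accuracy $\varsigma=c\varepsilon/T^2$. This takes $O(\log(nd\kappa/\varepsilon))$ bits per parameter.

Compare the rounded and exact protocols, given the same past messages, uniform offsets and unrounded replies. Their server states differ by $O(T\varsigma)$. The next message, $(y,s)$ or the common block of $\tilde x$, is Gaussian with a fixed covariance of at least $\frac13I$. Its mean is an $O(1)$-Lipschitz function of the state. So the two conditional laws differ by $O(T\varsigma)$ in total variation.

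The two runs can therefore be coupled, except with probability $O(T^2\varsigma)$. Their outputs then differ by $O(a\varsigma)=O(c\varepsilon R)$.

**Conclusion.** The total failure probability is $O(nTe^{-d}+T^2\varsigma)\le\varepsilon/16$, for small $c$ and by the assumption on $d$. The squared error is at most $\frac34\varepsilon R^2$ on success and at most $4R^2$ always. Hence $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$. ∎
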